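# How Many Tokens Can a ReLU Attention Head Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU attention is an attractive substitute for Softmax attention on long contexts, because its threshold turns the search for activated keys into a half-space query. We ask what this threshold costs, and show that it costs almost all of the head's memory. For Gaussian queries in fixed dimension $d$, every cache of $n$ tokens with polynomially related key norms can be replaced by $O((\log n)^{(d+1)/2})$ reweighted tokens, at any constant mean squared error. The bound is tight, and it gives polylogarithmic decoding time with no distributional assumption on keys or values. For growing $d$, the optimal size is $2^{\pm O(d)}(\log n/\sqrt d)^{(d+1)/2}$ up to $d=\log n/\log\log n$, and polynomial compression ends at $d=4\log n/\log\log n$. In every dimension, the output of the head is close to a polynomial of degree $O(\log^3 n)$ in the query, and the exponent $3$ is tight. Softmax attention needs $\Omega(n)$ tokens and degree $\Omega(n)$ already for $d=2$.

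## 1 Introduction

The Key-Value (KV) cache dominates the cost of long-context inference. Chen, Liang, Sha, Shi and Song [CLS+24] reduce this cost with a half-space reporting (HSR) data structure, which lists the keys whose score exceeds a threshold. Their method treats two mechanisms side by side: Softmax attention restricted to its top $r$ entries, and the following one.

**Definition 1.1 (ReLU attention).** Let $K,V\in\mathbb R^{n\times d}$ have rows $k_j,v_j$, with $\|v_j\|_2\le1$. Let $\alpha\in\mathbb N_+$ and $b\in\mathbb R$. For $q\in\mathbb R^d$, put
$$w_j(q):=\mathsf{ReLU}^\alpha(\langle q,k_j\rangle/\sqrt d-b),\qquad D(q):=\sum_j w_j(q),\qquad p_j(q):=w_j(q)/D(q),$$
and $\mathsf{Attn}(q):=\sum_jp_j(q)v_j$, with $0/0:=0$. Softmax attention uses $w_j(q)=\exp(\langle q,k_j\rangle/\sqrt d)$ instead.

The two mechanisms differ in one respect. Softmax compares the scores with each other, while ReLU compares each score with a number $b$ that is the same for all queries. This is what makes HSR directly applicable. It also means that a slightly longer query may activate many more keys. We ask how many tokens such a head can tell apart.

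**Definition 1.2 (Compressed cache).** A compressed cache of size $s$ is a vector $a\in\mathbb R_{\ge0}^n$ with at most $s$ non-zero entries. Its output and error are
$$\widehat{\mathsf{Attn}}(q):=\frac{\sum_ja_jw_j(q)v_j}{\sum_ja_jw_j(q)},\qquad \mathrm{err}:=\mathbb E_q\|\widehat{\mathsf{Attn}}(q)-\mathsf{Attn}(q)\|_2^2 .$$

As in [CLS+24], queries are Gaussian unless we say otherwise. Unlike there, the keys are arbitrary.

**Our contributions:**

- We determine the optimal cache size for ReLU attention, and give a sampling algorithm that attains it (Theorems 4.1 and 4.2).
- We show that ReLU attention has approximate degree $O(\log^3n)$ in every dimension, and that this is tight (Theorem 4.3).
- We show that Softmax attention is exponentially larger on both measures (Proposition 4.4).
- For arbitrary queries and a random threshold, we obtain prefilling time $n^{1+o(1)}$ whenever $d=o(\log n)$ (Theorem 5.1).

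**Comparison with Previous Works.** For Gaussian keys, [CLS+24] decodes exactly in time $O(n^{4/5})$ per query, after $O(n^{\lfloor d/2\rfloor})$ preprocessing. We allow a small error. In return we obtain polylogarithmic time and cache size, near-linear preprocessing, and worst-case keys. Relative-error coresets for ReLU sums that work for *all* queries can need every point [MOB+20]. Known positive results assume bounded $\mu$-complexity [MMR21], a condition that fails when rows are very sparse. We need no such condition. We know of no earlier determination of the cache size or the degree of ReLU attention.

**Roadmap.** Section 2 reviews related work and Section 3 fixes notation. Sections 4 and 5 state the results on decoding and prefilling. Section 6 outlines the techniques, and Sections 7 and 8 conclude. All proofs are in the appendix.

## 2 Related Work

### 2.1 Attention Acceleration and Cache Compression

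High-precision Softmax attention is subquadratic in fixed dimension [GHS+25, HC26]. These algorithms keep all the keys. Softmax coresets have sizes that grow with the bound on the logits [LAK26, CFI+26], and linear memory is needed in general [HO25]. The work [HAP+26] treats Softmax compression as sparse approximation of a measure on tokens. Practical methods evict tokens according to observed attention scores [ZSZ+23].

### 2.2 ReLU Attention

ReLU attention can be competitive with Softmax in experiments [WLGK23]. A statistical advantage of Softmax in a retrieval model is shown in [DMB+25]. Sensitivity bounds for transformers with respect to their input tokens appear in [HR24]. Our bounds concern the query of a single head and depend only logarithmically on the scale of the keys.

### 2.3 Sensitivity Sampling and Convex Geometry

Our algorithm is a form of sensitivity sampling [LS10]. Estimating sensitivities by a maximum over sampled inputs is due to [BLG+19]. Counting active ReLU units through the vertices of a polytope appears in [LSJ+26]. We rely on the polytope approximation theorem of [NNR20] and on the noise sensitivity of polytopes [Naz03, KOS08, Kan14]. The exponential clocks in Appendix F are a weighted form of min-wise hashing [Bro97].

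## 3 Preliminary

Logarithms are natural, and $n,d\ge2$. The exponent $\alpha$ is fixed. Constants $c,C>0$ depend only on $\alpha$ and may change from line to line. Running times count real arithmetic operations. After rescaling the keys, we take $q\sim\mathcal N(0,I_d)$.

The *scale* of key $j$ is $\omega_j:=\|k_j\|_2/\sqrt d+|b|$. A key of scale zero is never activated and is discarded. Put $\kappa:=\max_j\omega_j/\min_j\omega_j$. Our bounds depend on $\kappa$ only through $\log\kappa$.

Let $s^*(n,d,\epsilon)$ be the least $s$ such that every ReLU head with $\kappa\le n$ has a compressed cache of size $s$ and error at most $\epsilon$.

## 4 Main Results on Generation Decoding

Algorithm 1 draws calibration queries, records the largest attention each token receives, and samples tokens accordingly. The parameter $S_0$ is specified in Appendix D.

> **Algorithm 1: Cache compression**
>
> **Init**$(K,V,\epsilon,S_0)$
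> 1. For every $i\ge0$ with $\delta_i:=2^i\epsilon<1/2$:
>    - Set $S_i:=2^{-i(d-1)/2}S_0$ and $T_i:=\lceil S_i/\delta_i\rceil$.
>    - Draw independent queries $q_1,\dots,q_{T_i}$, and set $u_j^{(i)}:=\max_tp_j(q_t)$.
> 2. Set $u_j:=\sum_i2^{5i/4}u_j^{(i)}$ and $\pi_j:=\min\{1,u_j\}$.
> 3. Independently keep token $j$ with probability $\pi_j$, with weight $a_j:=1/\pi_j$.
>
> **Inference**$(q)$: return $\widehat{\mathsf{Attn}}(q)$.

**Theorem 4.1 (Compression, informal version of Theorem D.2).** Fix $d\ge4$. Let $\kappa\le\mathrm{poly}(n)$ and $1/n\le\epsilon<1/4$. For all $K,V,b$, Algorithm 1 has expected error $O(\epsilon)$ and keeps, in expectation, $O(s)$ tokens, where
$$s=(\log n)^{(d+1)/2}\,\epsilon^{-(d-1)/2}\,(\log(1/\epsilon))^{(d-1)/4}.$$
Preprocessing takes time $O(ns/\epsilon)$, and each query takes expected time $O(s)$.

This is optimal up to the last factor.

**Theorem 4.2 (Optimal cache size, informal version of Theorem E.3 and Corollary E.4).** There is $\epsilon_0>0$ such that the following hold for large $n$.

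- **Part 1.** For fixed $d$ and $n^{-1/(2d)}\le\epsilon\le\epsilon_0$, we have $s^*=\Omega((\log n)^{(d+1)/2}\epsilon^{-(d-1)/2})$.
- **Part 2.** For fixed $\epsilon\le\epsilon_0$ and $d\le\log n/\log\log n$, we have $s^*=2^{\pm O(d)}(\log n/\sqrt d)^{(d+1)/2}$.
- **Part 3.** For fixed $\epsilon\le\epsilon_0$, fixed $\gamma>0$ and $d=\lfloor\gamma\log n/\log\log n\rfloor$, we have $s^*=n^{\min\{1,\gamma/4\}+o(1)}$.

The lower bounds also apply to the number of bits in an arbitrary summary.

In high dimension the head can therefore use nearly all of its tokens. It still cannot be a sharp function of its query.

**Theorem 4.3 (Degree, informal version of Theorems F.2 and F.3).** In every dimension, a ReLU head with $\kappa\le\mathrm{poly}(n)$ is within mean squared error $\epsilon\ge1/n$ of a polynomial of degree $O(\epsilon^{-2}\log^3n)$. For $d\ge\log^2n$ and a small constant $\epsilon$, some ReLU head requires degree $\Omega(\log^3n)$.

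**Proposition 4.4 (Softmax attention, informal version of Proposition E.5).** For $d=2$, polynomially bounded keys and a small constant error, Softmax attention requires $\Omega(n)$ tokens, $\Omega(n)$ bits and degree $\Omega(n)$. The last two bounds also hold for top-$r$ Softmax attention, for every $r\ge1$.

## 5 Extension on Prompt Prefilling

The randomness can be moved from the queries to the threshold. Then no assumption on the input remains.

**Theorem 5.1 (Prefilling, informal version of Theorem D.3).** Let $Q,K,V\in\mathbb R^{n\times d}$ be arbitrary, with $d=o(\log n)$. Scale them so that $\|q_i\|_2\le1$, $\|k_j\|_2\le\sqrt d$ and $\|v_j\|_2\le1$. Draw $b$ uniformly from any fixed subinterval of $[-1,1]$ of positive length. Then ReLU attention can be computed in expected time $n^{1+o(1)}$, with any constant expected mean squared error over the rows.

## 6 Technical Overview

### 6.1 Level Sets of the Normalizer

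On almost all queries, a non-zero $D(q)$ lies in a range of ratio $\mathrm{poly}(n)$. In fixed dimension, split this range into $O(\log n)$ levels of constant ratio. If $D\le r$ on a set, then $D\le(d+1)r$ on its convex hull.

Shrink each hull by a factor $1-\tau$, with $\tau\approx\epsilon/\log n$. In total this loses only $O(\epsilon)$ of the queries. Each shrunken hull fits inside a polytope with $O(\tau^{-(d-1)/2})$ vertices in the original hull. A key is activated at least as strongly at some vertex as at any point of the polytope. So the vertices control all attention weights on that level.

### 6.2 Nested Shells

For the lower bound, we place keys on $\Theta(\log n)$ closely spaced spheres and repeat them with geometrically growing multiplicities. As the query grows longer, each shell drowns out the previous one. A shell is thus in control only while its caps are small, and each cap stores one bit.

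### 6.3 Random Polytopes

Give each key an exponential clock of rate $w_j(q)$. The queries for which no clock has rung by a given time form a polytope with at most $n$ facets. Two queries with different attention rows are likely to be separated by this polytope at one of $O(\log n)$ time scales. Each polytope has noise sensitivity $O(\sqrt{\eta\log n})$ at noise rate $\eta$. The total is $O(\sqrt{\eta\log^3n})$.

## 7 Discussion and Future Work

Our general upper bounds use only that the activation is continuous, non-negative and non-decreasing, and that $\log D$ has a small range. They therefore cover, for example, CELU and SELU shifted to be non-negative, whenever that range is small. Softmax escapes because $\log D$ can have polynomial range at no cost.

Two questions remain: the exact dependence on $\epsilon$ for $d\le3$, and the effect of stacking layers.

## 8 Conclusion

A shared threshold makes the activated keys easy to find, but it also limits what they can encode. In fixed dimension, a ReLU head remembers $\Theta((\log n)^{(d+1)/2})$ tokens, while a Softmax head can remember $\Theta(n)$.

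# Appendix

**Roadmap.** Section A lists limitations and Section B collects tools. Section C analyzes Algorithm 1 in general, and Section D applies it to decoding and prefilling. Section E proves the cache lower bounds. Section F proves the degree bounds.

## A Limitations

The error is an average over queries, and the queries are independent of the algorithm's randomness. The polynomial dependence on $1/\epsilon$ is necessary, so our method does not replace HSR when exact outputs are required. Queries of one fixed length, with a threshold tuned to that length, are not covered by the compression theorems. The compression results give nothing at practical head dimensions such as $d=128$. We report no experiments.

## B Full Background and Definition

**Definition B.1 (Monotone head, log-range).** A head is *monotone* if $w_j(q)=\phi_j(\langle q,k_j\rangle)$, where each $\phi_j:\mathbb R\to[0,\infty)$ is continuous and non-decreasing. It has *log-range $\Lambda\ge1$ at level $\delta$* if, for some $D_0>0$,
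$$\Pr\big[D(q)\in\{0\}\cup[D_0,e^\Lambda D_0]\big]\ge1-\delta .$$

**Lemma B.2 (Range of ReLU attention).** For Gaussian queries and $\delta\in(0,1)$, a ReLU head has log-range $\log n+\alpha\log(25n^2\kappa/\delta^2)$ at level $\delta$.

*Proof.* The variable $t_j=\langle q,k_j\rangle/\sqrt d-b$ is Gaussian with mean $-b$ and standard deviation $\sigma_j=\omega_j-|b|$. Put $u=\delta/(5n)\le1/4$.

The density of $t_j$ on $[-u\omega_j,u\omega_j]$ is at most $2/\omega_j$. This is clear if $\sigma_j\ge\omega_j/4$. Otherwise the interval is at distance at least $\omega_j/2$ from the mean. It then has probability zero if $\sigma_j=0$, and density at most $\sigma_j^{-1}e^{-\omega_j^2/(8\sigma_j^2)}\le2/\omega_j$ if $\sigma_j>0$.

Hence $\Pr[|t_j|\le u\omega_j]\le4u$. Markov's inequality gives $\Pr[|t_j|>\omega_j/u]\le u$. Outside these events, which have total probability at most $\delta$, a non-zero $D(q)$ lies between $(u\min_j\omega_j)^\alpha$ and $n(\max_j\omega_j/u)^\alpha$. ∎

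For a convex body $H$ with centroid $z$, write $H^\tau:=z+(1-\tau)(H-z)$.

**Fact B.3 ([NNR20]).** For every convex body $H\subset\mathbb R^d$ and $\tau\in(0,1/2)$, there is a polytope $P$ with at most $C^d\tau^{-(d-1)/2}$ vertices such that $H^\tau\subset P\subset H$.

**Fact B.4 ([Kan14, Corollary 4]; [Naz03, KOS08] for Gaussians).** Let $q,q'$ be $(1-\eta)$-correlated, and either standard Gaussian or uniform on $\{\pm1\}^d$. An intersection of $n\ge2$ half-spaces contains exactly one of $q,q'$ with probability at most $C\sqrt{\eta\log n}$.

## C General Compression Framework

**Lemma C.1 (Sampling).** Fix $q$ and $u_1,\dots,u_n\ge0$, and perform step 3 of Algorithm 1 with $\pi_j=\min\{1,u_j\}$. Then
$$\mathbb E\|\widehat{\mathsf{Attn}}(q)-\mathsf{Attn}(q)\|_2^2\le36M(q),\qquad M(q):=\sum_{j:\,p_j(q)>0}p_j(q)\min\{1,p_j(q)/u_j\}.$$

*Proof.* If $D(q)=0$, both outputs vanish. Otherwise put $o=\mathsf{Attn}(q)$. Call $j$ *heavy* if $p_j>\pi_j$, and *light* if $0<p_j\le\pi_j$. Let
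$$h=\sum_{\text{heavy}}p_j,\qquad \nu=\sum_{\text{light}}p_j^2(1-\pi_j)/\pi_j .$$
Then $h\le1$ and $h+\nu\le M$. A heavy token is kept with probability at most $h$.

Put $X=\sum_{\text{light}}a_jp_j(v_j-o)$ and $Y=\sum_{\text{light}}a_jp_j$. Since $\sum_jp_j(v_j-o)=0$ and $\|v_j-o\|_2\le2$,
$$\mathbb E\|X\|_2^2\le4h^2+4\nu\le4M,\qquad \mathbb E(Y-1)^2=h^2+\nu\le M .$$
If no heavy token is kept and $Y\ge1/2$, the error has norm $\|X\|_2/Y\le2\|X\|_2$. In all cases its norm is at most $2$. So the mean squared error is at most $16M+4(h+4M)\le36M$. ∎

**Definition C.2 (Envelope).** For $S\ge1$, an $(S,\delta)$-*envelope* is a set $G$ of queries such that $\Pr[q\notin G]\le3\delta$ and $\sum_j\sup_{q\in G}p_j(q)\le S$. The head may be random and independent of the queries. In that case $G$ may depend on the head, and the probability includes this randomness.

**Lemma C.3 (General framework).** Let $\epsilon<1/4$, and suppose an $(S_i,\delta_i)$-envelope exists for every $i$ in Algorithm 1. Then:

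- **Part 1.** The expected error is $O(\epsilon)$.
- **Part 2.** The expected size is $O(S_0)$ for $d\ge4$, and $O(\epsilon^{-3/4}S_0)$ for $d\in\{2,3\}$.
- **Part 3.** Init takes time $O(ndS_0/\epsilon)$.

*Proof.* Let $\Psi(T)=\mathbb E\sum_j\max_{t\le T}p_j(q_t)$. Queries in the envelope together contribute at most $S_i$, and each other query contributes at most $1$. Hence $\Psi(T)\le S_i+3\delta_iT$, and $\Psi(T_i)\le6S_i$. The expected size is at most
$$6S_0\sum_i2^{5i/4-i(d-1)/2},$$
which gives Part 2. Part 3 follows from $\sum_iT_i=O(S_0/\epsilon)$.

For non-negative numbers $x_t$, we have $\sum_t(x_t-\max_{t'\ne t}x_{t'})_+\le\max_tx_t$. A fresh query $q$ is exchangeable with the calibration queries, so
$$\mathbb E\sum_j\big(p_j(q)-u_j^{(i)}\big)_+\le\frac{\Psi(T_i+1)}{T_i+1}\le4\delta_i .$$

Let $I$ be the last index. Let $\chi_{ij}$ indicate $p_j(q)>2u_j^{(i)}$ for $i\le I$, and put $\chi_{I+1,j}=1$. Then
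$$\mathbb E\sum_jp_j\chi_{ij}\le8\cdot2^i\epsilon\qquad\text{for all } i\le I+1 .$$
For $i\le I$ this follows from the previous display. For $i=I+1$ it follows from $2^{I+1}\epsilon\ge1/2$.

If $\chi_{0j}=0$, then some $i\le I$ has $\chi_{ij}=0$ and $\chi_{i+1,j}=1$. For this $i$ we have $p_j\le2\cdot2^{-5i/4}u_j$. Therefore
$$\mathbb E\,M(q)\le8\epsilon+\sum_{i\le I}2\cdot2^{-5i/4}\cdot8\cdot2^{i+1}\epsilon=O(\epsilon).$$
Lemma C.1 now gives Part 1. ∎

## D ReLU Attention Decoding and Prefilling

**Lemma D.1 (One level).** Consider a monotone head. Let $X$ be compact, with $D\le r$ on $X$, and suppose $H=\mathrm{conv}\,X$ has non-empty interior. For $\tau\in(0,1/2)$,
$$\sum_j\sup_{q\in H^\tau}w_j(q)\le C^d\tau^{-(d-1)/2}\,r .$$

*Proof.* If $y\in\mathrm{conv}\{x_1,\dots,x_N\}$, monotonicity gives
$$w_j(y)\le\max_iw_j(x_i)\le\sum_iw_j(x_i).\tag{1}$$
By Carathéodory's theorem and (1), we have $D\le(d+1)r$ on $H$. Let $y_1,\dots,y_N\in H$ be the vertices given by Fact B.3. Applying (1) again, the sum in the statement is at most $\sum_iD(y_i)\le N(d+1)r$. ∎

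**Theorem D.2 (Compression, formal version of Theorem 4.1).** Suppose the following conditions hold:

- $q\sim\mathcal N(0,I_d)$ and $\epsilon\in(0,1/4)$.
- The head is monotone, with log-range $\Lambda$ at level $\epsilon$.
- $L=1+\Lambda/d$ and $R=\sqrt d+\sqrt{2\log(1/\epsilon)}$.

Then the conclusions of Lemma C.3 hold with $S_0=C^dL(LR/\epsilon)^{(d-1)/2}$.

*Proof.* Fix $\delta\in[\epsilon,1/2)$ and put $\tau=\delta/(LR)$. For $1\le\ell\le\lceil\Lambda/d\rceil\le L$, let $r_\ell=D_0e^{\ell d}$ and
$$X_\ell=\{q:\|q\|_2\le R,\ e^{-d}r_\ell\le D(q)\le r_\ell\}.$$
Since $\Pr[\|q\|_2>R]\le\epsilon$, these sets and $\{D=0\}$ cover probability at least $1-2\epsilon$. Discard those $X_\ell$ that have probability zero. For the rest, put $H_\ell=\mathrm{conv}\,X_\ell$, and define
$$G=\{D=0\}\cup\bigcup_\ell(X_\ell\cap H_\ell^\tau).$$
On $X_\ell$ we have $p_j\le e^dw_j/r_\ell$. So Lemma D.1 gives
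$$\sum_j\sup_Gp_j\le C^dL\tau^{-(d-1)/2}=S_0(\epsilon/\delta)^{(d-1)/2}.$$

It remains to bound the probability lost by shrinking. Let $z$ be the centroid of $H_\ell$, so $\|z\|_2\le R$. Let $\Phi(x)=(1-\tau)x+\tau z$. Then
$$\Pr[q\in H_\ell\setminus H_\ell^\tau]=\Pr[q\in H_\ell]-\Pr[\Phi^{-1}(q)\in H_\ell].$$
The Kullback–Leibler divergence between the two Gaussian laws is
$$\mathrm{KL}(q\,\|\,\Phi^{-1}(q))=d\big(-\log(1-\tau)-\tau+\tau^2/2\big)+\tau^2\|z\|_2^2/2\le2\tau^2R^2 .$$
By Pinsker's inequality, each level loses at most $\tau R=\delta/L$. So $\Pr[q\notin G]\le3\delta$. Taking $\delta=\delta_i$ gives the envelopes required by Lemma C.3. ∎

Theorem 4.1 follows from Lemma B.2. Rescaling $\epsilon$ by a constant and applying Markov's inequality, we also obtain a fixed cache of error at most $\epsilon$, at the cost of a factor $C^d$ in size.

**Theorem D.3 (Prefilling, formal version of Theorem 5.1).** Suppose the following conditions hold:

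- $Q\in\mathbb R^{m\times d}$ has rows of norm at most $1$, and $K$ has rows of norm at most $\sqrt d$.
- $b$ is uniform on a subinterval of $[-1,1]$ of length $\sigma>0$, and $\epsilon\in(0,1/4)$.
- $\Lambda=\log n+\alpha\log(3/(\epsilon\sigma))$, $L=1+\Lambda/d$, and $S_0=C^dL(L/(\epsilon\sigma))^{(d-1)/2}$.

Run Algorithm 1 with uniformly random rows of $Q$ as calibration queries, and evaluate the cache on all rows. This takes expected time $O(d(m+n)S_0/\epsilon)$. The expected mean squared error over the rows is $O(\epsilon)$.

*Proof.* Fix $\delta\in[\epsilon,1/2)$ and put $\tau=\delta\sigma/L<1$. Write $D_b$ for the normalizer at threshold $b$. For a row $q$, let $h\in[-1,1]$ be its largest score $\max_j\langle q,k_j\rangle/\sqrt d$. Call $q$ *good* if either $b\ge h$, or
$$b\le h-\epsilon\sigma\quad\text{and}\quad D_{b-\tau}(q)\le e^dD_b(q).$$

For $b\in[-2,h-\epsilon\sigma]$, the function $g(b)=\log D_b(q)$ is non-increasing, and $e^{g(b)}\in[(\epsilon\sigma)^\alpha,3^\alpha n]$. Hence the integral of $g(b-\tau)-g(b)$ over $[-1,h-\epsilon\sigma]$ is at most $\tau\Lambda$. The thresholds for which $q$ is not good therefore have measure at most $\epsilon\sigma+\tau\Lambda/d\le2\delta\sigma$.

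Now fix $b$. Split the good rows with $D_b>0$ into at most $L$ classes, on each of which $D_b\in[e^{-d}r,r]$ for some $r$. Let $X$ be a class and $\mathbb B$ the unit ball. Moving a query by at most $\tau$ changes each score by at most $\tau$. So $D_b\le e^dr$ on $X+\tau\mathbb B$.

Put $H=\mathrm{conv}(X+\tau\mathbb B)\subset2\mathbb B$. The inverse of the map that shrinks $H$ to $H^{\tau/5}$ moves a point of $X$ by at most $3\tau/4$. Hence $X\subset H^{\tau/5}$. By Lemma D.1, the good rows form an $(S_0(\epsilon/\delta)^{(d-1)/2},\delta)$-envelope, and Lemma C.3 applies. ∎

For constant $\epsilon,\sigma$ and $d=o(\log n)$, we have $S_0=(C\log n/d)^{O(d)}=n^{o(1)}$.

## E Lower Bounds on the Cache Size

A *group* is a set of identical keys. We give all tokens of group $g$ the same value $\xi_ge_1$, with $\xi_g\in\{\pm1\}$.

**Lemma E.1 (Counting).** Suppose the following conditions hold:

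- There are at most $C_0N$ groups, where $N\ge12$.
- For $N$ of the groups there are disjoint sets $U_g$ of queries, each of probability at least $\zeta$.
- On $U_g$, group $g$ receives at least $3/4$ of the attention.
- $\epsilon\le N\zeta/32$.

Then a summary from which the head can be recovered with error at most $\epsilon$, for every $\xi$, needs at least $N/6-1$ bits. Moreover, for some $\xi$, every compressed cache of error at most $\epsilon$ has size $\Omega_{C_0}(N)$.

*Proof.* Fix the signs of the other groups. Let $f_\xi$ be the first coordinate of the approximation for $\xi\in\{\pm1\}^N$. On $U_g$, the first coordinate of the true output has sign $\xi_g$ and magnitude at least $1/2$.

Draw a test query $q_g$ from the Gaussian conditioned on $U_g$. For every $\xi$, the expected number of $g$ with $\operatorname{sgn}f_\xi(q_g)\ne\xi_g$ is at most $4\epsilon/\zeta\le N/8$. So we can fix the test queries such that at least half of all $\xi$ have at most $N/4$ mismatches. A Hamming ball of radius $N/4$ has at most $2^{5N/6}$ points. Hence the vectors $(\operatorname{sgn}f_\xi(q_g))_g$ take at least $2^{N/6-1}$ values. This proves the bound on bits.

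For a cache of size $s\le N$, the sign of $f_\xi(q)$ is that of $\sum_{g\in J}z_gw_g(q)$, for a set $J$ of $s$ groups and real numbers $z_g$. There are at most $(eC_0N/s)^s$ choices of $J$. For each choice, $N$ linear forms in $s$ variables have at most $\sum_{i\le s}2^i\binom Ni\le(2eN/s)^s$ sign patterns. The product of these two bounds is at least $2^{N/6-1}$, so $s=\Omega_{C_0}(N)$. ∎

Let $u$ be uniform on the unit sphere. Put $\psi(y)=\Pr[u_1>e^{-y}]$, which is zero for $y\le0$.

**Lemma E.2 (Caps).** Let $0<(d+1)\tau\le1$ and $f=\psi((d+1)\tau)$. Then:

- **Part 1.** $f=2^{\pm O(d)}(d\tau)^{(d-1)/2}$, and $f\le2(2(d+1)\tau)^{(d-1)/2}$.
- **Part 2.** $\psi((d-1)\tau)\ge e^{-2}f$.
- **Part 3.** There is $\beta\in[1/24,1/2]$ such that $\psi((d+1+h)\tau)\le e^{1+\beta h}f$ for all real $h$ with $(d+1+h)\tau\le1$.

*Proof.* Let $0<y\le1$, $\cos\varphi=e^{-y}$ and $g(y)=\sin^2\varphi=1-e^{-2y}$. The cap measure is proportional to $\int_0^\varphi\sin^{d-2}x\,dx$. Comparing with $\int_0^\varphi\sin^{d-2}x\cos x\,dx$ gives
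$$a_d\,g(y)^{(d-1)/2}\le\psi(y)\le e\,a_d\,g(y)^{(d-1)/2},\qquad a_d^{-1}=(d-1)\int_0^\pi\sin^{d-2}x\,dx\in[2,\pi d].$$

Part 1 follows from $y/2\le g(y)\le2y$. Concavity of $g$ gives $g((d-1)\tau)\ge\frac{d-1}{d+1}g((d+1)\tau)$, which proves Part 2. For Part 3, the function $\log g$ is concave, with derivative $2/(e^{2y}-1)\in[1/(4y),1/y]$. Bound it by its tangent at $y=(d+1)\tau$. ∎

**Theorem E.3 (Nested shells).** There are constants $A,C,\epsilon_0$ with the following property. Suppose:

- $b>0$, $\epsilon\le\epsilon_0$, and $L\ge d$ is an integer.
- $Z=(L/(\epsilon\sqrt d))^{(d-1)/2}$ and $n\ge C^dZA^L$.

Then there are $n$ keys with $\kappa\le2$ for which error $\epsilon$ requires, in the worst case over the values, at least $C^{-d}LZ$ tokens and at least $C^{-d}LZ$ bits.

*Proof.* **Construction.** Let $\theta=C_1\epsilon\le1$, where $C_1$ is chosen at the end. Put
$$\tau=\frac{\theta}{2L\sqrt d},\qquad f=\psi((d+1)\tau),\qquad M=\lfloor c_0/f\rfloor,$$
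with $c_0$ a small absolute constant. By Lemma E.2, $M=2^{\pm O(d)}Z$, and $M$ is as large as we wish when $\epsilon_0$ is small.

For $0\le\ell<L$ and $i\in[M]$, draw an independent uniform unit vector $u_{\ell i}$. Group $(\ell,i)$ consists of $A^\ell$ copies of the key $b\,e^{-\ell\tau}u_{\ell i}$, where $A\ge2$ is an integer. Pad with zero keys. There are at most $MA^L\le n$ non-zero keys, and all scales lie in $[b,2b]$.

Define the *margin* $y$ of group $(\ell,i)$ by $e^y=e^{-\ell\tau}\langle q,u_{\ell i}\rangle_+/\sqrt d$. After dividing all weights by $b^\alpha$, each token of the group has weight $(e^y-1)_+^\alpha$.

Let $W_\ell$ be the set of queries with $\|q\|_2=\sqrt d\,e^{x\tau}$ for some $x\in[\ell+d,\ell+d+1)$. These norms lie in $[\sqrt d,\sqrt d+2]$, where the density of $\|q\|_2$ is bounded above and below by absolute constants. So $\Pr[W_\ell]=\Theta(\theta/L)$.

**One group dominates.** Fix $q\in W_\ell$ and $i\in[M]$. All margins are at most $(L+d)\tau\le1$. By Lemma E.2, a group in shell $\ell'$ satisfies
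$$\Pr[y>h\tau]\le e^{1+\beta(\ell-\ell'-h)}f\qquad(h\ge0).\tag{2}$$
We use three estimates.

1. Group $(\ell,i)$ has margin greater than $\tau$ with probability at least $e^{-2}f$. Its total weight is then at least $A^\ell\tau^\alpha$.
2. By (2), some other group in a shell $\ell'\ge\ell$ is activated with probability at most $eMf\sum_{k\ge0}e^{-k/24}$. This is at most $1/4$ for small $c_0$.
3. Since $e^y-1\le2y$ on $[0,1]$, (2) bounds the expected total weight of the shells $\ell'<\ell$ by
$$\sum_{k\ge1}A^{\ell-k}M\sum_{h\ge0}(2(h+1)\tau)^\alpha e^{1+k/2-h/24}f .$$
For large $A=A(\alpha)$ this is at most $A^\ell\tau^\alpha/12$. So that weight exceeds $A^\ell\tau^\alpha/3$ with probability at most $1/4$.

The events in items 2 and 3 do not involve $u_{\ell i}$. Hence group $(\ell,i)$ receives at least $3/4$ of the attention with probability at least $e^{-2}f/2\ge c/M$.

**Many cells.** Let $U_{\ell i}\subset W_\ell$ be the set where this happens. These sets are disjoint. Averaging over the directions, we can fix them so that $\sum_{\ell,i}\Pr[U_{\ell i}]\ge c\theta$.

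The group must be activated on $U_{\ell i}$. By rotation invariance, $\Pr[U_{\ell i}]\le f\Pr[W_\ell]\le C\theta/(LM)$. So $N\ge c'LM$ of the sets have probability at least $\zeta=c''\theta/(LM)$, where $c',c''$ do not depend on $\theta$. Choose $C_1=32/(c'c'')$ and apply Lemma E.1. ∎

**Corollary E.4.** Parts 1–3 of Theorem 4.2 hold.

*Proof.* For the lower bounds in Parts 1 and 2, take $L=\lfloor\log n/(2\log A)\rfloor$. In both ranges $L\ge d$ and $C^dZ\le n^{1/4+o(1)}$, so Theorem E.3 applies.

For fixed $\epsilon$ and $d\le\log n$, Lemma B.2 and Theorem D.2 have $L=O(\log n/d)$ and $R=O(\sqrt d)$. This gives
$$s^*\le C^d(\log n/\sqrt d)^{(d+1)/2}.$$
That is the upper bound in Part 2. In Part 3 it equals $n^{\gamma/4+o(1)}$, and $s^*\le n$ is trivial.

For the lower bound in Part 3 with $\gamma<4$, take $L=\lfloor(1-\gamma/4)\log n/(2\log A)\rfloor$. Then $Z=n^{\gamma/4+o(1)}$, and Theorem E.3 applies. For $\gamma\ge4$, take the construction for any $\gamma'<4$, pad its keys with zero coordinates, and rescale them. ∎

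**Proposition E.5 (Softmax attention, formal version of Proposition 4.4).** Let $n$ be even and large, $d=2$, and $k_j=n^4(\cos\frac{2\pi j}n,\sin\frac{2\pi j}n)$.

- Error $1/64$ requires $\Omega(n)$ tokens and $\Omega(n)$ bits, in the worst case over the values.
- For $v_j=(-1)^je_1$, every polynomial of degree less than $n/2$ has error $1-o(1)$.

The bounds on bits and degree also hold for top-$r$ Softmax attention, for every $r\ge1$.

*Proof.* With probability $1-o(1)$, we have $\|q\|_2\ge n^{-1/2}$, and the angle $\vartheta$ of $q$ is at least $n^{-5/4}$ away from every bisector of consecutive keys. The largest score then exceeds all others by $\Omega(n^{5/4})$. So the nearest key receives $1-o(1)$ of the attention, with or without top-$r$ truncation.

Lemma E.1 applies with $N=n$ and $\zeta=(1-o(1))/n$. For alternating values, the output is $o(1)$-close in $L^2$ to $\operatorname{sgn}\cos(n\vartheta/2)\,e_1$. The angular frequencies of this function are odd multiples of $n/2$. It is therefore orthogonal to all polynomials of smaller degree. ∎

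## F Degree of ReLU Attention

**Lemma F.1 (Noise sensitivity).** Let $q,q'$ be as in Fact B.4. For a monotone head with log-range $\Lambda$ at level $\delta$,
$$\mathbb E\|p(q)-p(q')\|_1\le C\Lambda\sqrt{\eta\log n}+4\delta .$$

*Proof.* Let $E_1,\dots,E_n$ be independent standard exponential variables. For $\lambda>0$, the set
$$P_\lambda=\{x:\lambda w_j(x)\le E_j\text{ for all }j\}$$
is empty or an intersection of at most $n$ half-spaces.

Fix $x,x'$ with $D(x)\le D(x')$, where both normalizers lie in $\{0\}\cup[D_0,e^\Lambda D_0]$. Write $D=D(x)$ and $U=\sum_j\max\{w_j(x),w_j(x')\}$. If $U=0$, then $p(x)=p(x')$. Otherwise $U\in[D_0,2e^\Lambda D_0]$, and
$$\|p(x)-p(x')\|_1\le\Big\|p(x)-\frac{w(x)}U\Big\|_1+\frac{\|w(x)-w(x')\|_1}U+\Big\|\frac{w(x')}U-p(x')\Big\|_1\le4\Big(1-\frac DU\Big).$$

For $\lambda\in[1/(2U),1/U]$,
$$\Pr[x\in P_\lambda,\ x'\notin P_\lambda]=e^{-\lambda D}-e^{-\lambda U}\ge\lambda(U-D)e^{-\lambda U}\ge\frac{1-D/U}{2e}.$$
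Integrating with respect to $d\lambda/\lambda$, we get
$$\|p(x)-p(x')\|_1\le C\int_{1/(4e^\Lambda D_0)}^{1/D_0}\Pr[P_\lambda\text{ contains exactly one of }x,x']\,\frac{d\lambda}\lambda .$$

Average over $(q,q')$, and apply Fact B.4 for each fixed $\lambda$ and $E$. The domain of integration has measure $\Lambda+\log4$. Pairs outside the assumed range have probability at most $2\delta$ and contribute at most $4\delta$. ∎

**Theorem F.2 (Degree upper bound, formal version of Theorem 4.3, first claim).** Under the conditions of Lemma F.1, for every $k\ge1$ there is a vector-valued polynomial $P$ of degree less than $k$ with
$$\mathbb E\|\mathsf{Attn}(q)-P(q)\|_2^2\le C\big(\Lambda\sqrt{(\log n)/k}+\delta\big).$$

*Proof.* Let $\mathcal W_i$ be the squared norm of the degree-$i$ part of $\mathsf{Attn}$ in the Hermite or Fourier–Walsh expansion. With $\eta=1/k$,
$$\sum_{i\ge k}\mathcal W_i\le2\sum_i(1-(1-\eta)^i)\mathcal W_i=\mathbb E\|\mathsf{Attn}(q)-\mathsf{Attn}(q')\|_2^2\le2\,\mathbb E\|p(q)-p(q')\|_1 .$$
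Apply Lemma F.1, and let $P$ be the truncated expansion. ∎

By Lemma B.2 with $\delta=c\epsilon$, degree $O(\epsilon^{-2}\log^2(n\kappa/\epsilon)\log n)$ suffices for ReLU attention.

**Theorem F.3 (Degree lower bound, formal version of Theorem 4.3, second claim).** Let $n$ be large, $d\ge\log^2n$ and $b>0$. There is a ReLU head with $\kappa\le2$ such that every polynomial of degree at most $c\log^3n$ has Gaussian mean squared error at least $c$.

*Proof.* **Construction.** Let $M=\lceil\sqrt n\rceil$, and define $t$ by $\Pr[\mathcal N(0,1)>t]=1/M$. Then $t=\Theta(\sqrt{\log n})$. Let $A=A(\alpha)$ be a large integer, and let $L=\Theta(\log n)$ be the largest integer with $MA^L\le n$. Put $\Delta=1/(tL)$ and $t_\ell=t+\ell\Delta$.

Draw $u_1,\dots,u_M\sim\mathcal N(0,I_d/d)$ independently. For $i\in[M]$ and $0\le\ell<L$, take $A^\ell$ copies of the key $b\sqrt d\,u_i/t_\ell$, with value $(-1)^\ell e_1$. Pad with zero keys. With probability $1-o(1)$, all $\|u_i\|_2\le2$, and then $\kappa\le2$.

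Let $F$ be the first output coordinate. Write $X_i=\langle q,u_i\rangle$ and $J_\ell=[t_\ell+\Delta/2,\,t_\ell+\Delta]$. Suppose $X_i\in J_\ell$ and $X_j\le t$ for all $j\ne i$. Then the total weight of the levels below $\ell$, divided by that of level $\ell$, is at most
$$\sum_{k\ge1}A^{-k}(4(k+1))^\alpha\le1/3 .$$
All other keys have weight zero. Hence $(-1)^\ell F(q)\ge1/2$.

**Sensitivity.** Let $q'$ be $(1-\eta)$-correlated with $q$, where $\eta=\Delta^2$. Write $q'=aq+q^\perp$ with $q^\perp\perp q$, and $X_i'=\langle q',u_i\rangle$. With probability at least $1/2$,
$$\|q\|_2^2/d=1+O(d^{-1/2}),\qquad |a-1|=O(\Delta^2+\Delta/\sqrt d),\qquad \|q^\perp\|_2^2/d=\Theta(\Delta^2).$$

Fix such a pair $(q,q')$. Over the choice of the $u_i$, all the variables $X_i$ and $X_i'-aX_i$ are independent centered Gaussians. Both $X_i$ and $X_i'$ have variance $1+O(t^{-2})$, while $X_i'-aX_i$ has variance $\Theta(\Delta^2)$. For $\ell\le L-2$ we obtain three estimates.

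1. The density of $X_i$ on $[t,t+1/t]$ is $\Theta(t/M)$. So $\Pr[X_i\in J_\ell]\ge c/(ML)$.
2. Given $X_i\in J_\ell$, we have $|aX_i-X_i|=O(\Delta)$. So $X_i'\in J_{\ell+1}$ with conditional probability at least $c$.
3. Independently, $X_j,X_j'\le t$ for all $j\ne i$ with probability at least $(1-C/M)^M\ge c$.

When all three events occur, $|F(q)-F(q')|\ge1$. These joint events are disjoint for different $(i,\ell)$, and there are $M(L-1)$ of them. So some choice of the $u_i$ has $\kappa\le2$ and $\mathbb E(F(q)-F(q'))^2\ge c_1$, for a constant $c_1>0$.

**Degree.** Let $P$ be the projection of $F$ onto polynomials of degree at most $k$. Since $|F|\le1$, the Hermite expansion gives $\mathbb E(P(q)-P(q'))^2\le2k\eta$. Therefore
$$\sqrt{c_1}\le2\|F-P\|_{L^2}+\sqrt{2k\eta}.$$
For $k\le c_1/(8\eta)=\Theta(\log^3n)$, this gives $\|F-P\|_{L^2}^2\ge c_1/16$. ∎
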